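# The Price of Power Calibration in Noncoherent Over-the-Air Aggregation: A Chebyshev Staircase at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noncoherent over-the-air aggregation needs no channel phases. Because client energies add, it works even when every client is far below the noise floor. It does assume that the average received powers have been calibrated. This paper determines what that assumption is worth at low SNR.

We consider independent Rayleigh fading with nominal per-client SNR $\gamma$ and average powers known only within a fixed factor $1\pm\delta$. We let $\gamma\to0$, with the number of clients between $1/\gamma$ and a polynomial in $1/\gamma$, and with a number $n$ of resource elements that grows faster than the dimension. For worst-case powers and inputs in the unit ball, the best root-mean-square error of the average descends a staircase. Away from a sequence of thresholds, it converges to $1/T_r(1/\delta)$, where $T_r$ is a Chebyshev polynomial. With one receive antenna, the step from $r$ to $r+1$ occurs, up to logarithmic factors, at $n=\gamma^{-(2-1/r)}$ under a peak constraint and at $n=\gamma^{-2r/(2r+1)}$ under an energy constraint. An open-loop scheme attains every level, and no protocol does better, even with noiseless output feedback. With calibration, the error tends to zero throughout this range.

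Under the same conditions, the staircase determines the best stationarity guarantee of smooth nonconvex federated learning with bounded gradients, up to an explicit factor below two.

## I. Introduction

Over-the-air federated learning uses the multiple-access channel to add model updates. Noncoherent schemes add energies, which avoids phase alignment. Chen and Bozorgasl [1] introduced resource-element energy difference (REED), in which the two signs of an update occupy two resource elements and the server subtracts the measured energies. They showed that REED is unbiased and that federated averaging keeps its $O(1/\sqrt T)$ stationarity rate. Both results require each client to invert its average channel power exactly.

How much channel knowledge such schemes need is an old question. Goldenbaum and Stańczak [2] showed that statistical knowledge can replace instantaneous knowledge at a multi-antenna receiver. Dahl, Chen and Larsson [3] showed that the standard energy estimator is unbiased exactly when all clients are weighted equally at the receiver. Convergence and scheduling for noncoherent learning are studied in [4]. Decentralized schemes can avoid calibration by using reciprocity between peers [5], [6], which an uplink does not provide. The lower bounds for over-the-air estimation in [7] concern a channel with known gains.

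These results leave open whether calibration is a requirement of particular estimators or of the channel itself. A residual power error that is correlated with the data, for example through device type, biases REED however many clients take part. A different code might remove this bias. The server might also learn enough about the powers from adaptively chosen pilots and feed it back.

This paper answers the question at low per-client SNR, for independent Rayleigh fading and a worst-case mismatch of fixed size. The asymptotic results assume between $1/\gamma$ and $\mathrm{poly}(1/\gamma)$ clients and a budget that grows faster than the dimension. There are three contributions.

- **An open-loop scheme that reduces the bias without calibration.** Clients apply REED to random complex roots of their inputs. This lets the server replace each unknown gain by a polynomial in that gain that is close to one.
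- **A matching converse for all interactive protocols.** It gives the exact limiting error away from the thresholds, for any number of antennas and any peak-to-average power ratio. For budgets that are at least a positive power of $1/\gamma$, the error vanishes if and only if a single client is detectable by itself, up to a subpolynomial factor.
- **A consequence for learning.** The same levels are stationarity floors for every federated algorithm on smooth losses with bounded gradients.

Several tools come from other fields. Polynomial approximation and its dual, moment matching, are standard in functional estimation [8], and our Chebyshev extremal problem arises in support-size estimation [9]. Random roots of unity come from Ganguly's moment sketch [10], and our vector scheme adapts randomized range finding [11]. Lower bounds are known for nonadaptive moment sketches [12] and for adaptive sparse recovery [13]. The main new step here is a bound on what *adaptive* measurements reveal about high moments. It subtracts a conditionally centered function from the score, in the spirit of [14].

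Section II gives the model and the scheme. Section III states the converse, Section IV treats learning, and Section V concludes. Proofs are in the appendices.

## II. Signed Aggregation Without Calibration

Each of $K$ clients holds $u_k\in\mathbb R^d$ with $\|u_k\|\le1$. A server with $R$ antennas wants $\bar u=K^{-1}\sum_ku_k$. On resource element $t\le n$, antenna $a$ receives
$$y_{t,a}=\sum_{k=1}^Kh_{k,t,a}x_{k,t}+z_{t,a}.$$
We make the following assumptions.

- **(A1) Channel.** The variables $h_{k,t,a}\sim\mathcal{CN}(0,\gamma g_k)$ and $z_{t,a}\sim\mathcal{CN}(0,1)$ are independent. The gains $g_k\in[1-\delta,1+\delta]$ are fixed and unknown to everyone. The parameters $\gamma$ and $\delta\in(0,1)$ are known.
- **(A2) Power.** For every input and every feedback sequence, $\sum_t|x_{k,t}|^2\le n$ and $|x_{k,t}|^2\le P$, where $1\le P\le n$.
- **(A3) Aggregate SNR.** We have $1/K\le\gamma\le1$.

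Thus $P=1$ is a peak constraint, and $P=n$ is an average-energy constraint of the kind used in [1]. The gain $g_k$ is whatever mismatch remains after any prior power control. Given the symbols, the outputs on element $t$ are independent $\mathcal{CN}(0,\Lambda_t)$ variables, where
$$\Lambda_t=1+\gamma\sum_kg_k|x_{k,t}|^2 .$$

A *protocol* chooses $x_{k,t}$ as any function of $k$, $u_k$, a common random seed and all earlier outputs. It is *open-loop* if the symbols do not depend on the outputs. Pilots count toward $n$. The minimax error is
$$\mathcal E=\inf_{\text{protocols}}\ \sup_{u,g}\ \big(\mathbb E\|\hat u-\bar u\|^2\big)^{1/2}.$$

The resources enter through
$$s=\min\{1,nRP\gamma^2\},\qquad q=\min\{n,\ s/\gamma,\ nRs\},$$
$$I_0=n,\qquad I_r=q\,s^{r-1}\quad(r\ge1).\tag{1}$$
The sequence $I_r$ is nonincreasing. When $s$ is small, it is the order of the largest divergence between one client transmitting alone and silence. The error levels are
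$$\epsilon_r=1/T_r(1/\delta),$$
where $T_r(\cos x)=\cos rx$. For example, $\epsilon_1=\delta$ and $\epsilon_2=\delta^2/(2-\delta^2)$.

### A. The Paired-Energy Estimator Under Mismatch

Let client $k$ hold $b_k\in[-1,1]$ and send energies $E[b_k]_+$ and $E[b_k]_-$ on a pair of elements. The REED statistic is
$$D=\frac1{E\gamma R}\sum_a\big(|y_{+,a}|^2-|y_{-,a}|^2\big).$$
The received energies are independent exponential variables. If at most $N$ inputs are nonzero, then, as in [1],
$$\mathbb ED=\sum_kg_kb_k,\qquad \operatorname{Var}D\le\frac{2(1+2E\gamma N)^2}{R(E\gamma)^2}.\tag{2}$$
With $E=1$, (A3) gives $\operatorname{Var}(D/K)\le18$. Repetition removes this variance, but a bias of up to $\delta$ remains.

### B. Random-Root REED

To reduce the bias, we estimate the gain-weighted averages
$$S_j=\frac1K\sum_kg_k^{\,j}b_k .$$
For $j\ge2$, a random subset of the clients is divided into buckets. Each chosen client draws $\zeta_k$ uniformly from the complex $j$th roots of $b_k$. Since $\mathbb E\zeta_k^m=0$ for $0<m<j$, a fixed bucket satisfies
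$$\mathbb E\Big(\sum_{k\in\text{bucket}}g_k\zeta_k\Big)^j=\sum_{k\in\text{bucket}}g_k^{\,j}b_k.\tag{3}$$
The bucket sums are linear in the gains, so REED can measure them.

**Proposition 1 (Mean and variance of random-root REED).** *Assume (A1)–(A3), $j\ge1$ and $n\ge4j$. There is an open-loop protocol such that, for all inputs and gains,*
$$\mathbb E\hat S_j=S_j,\qquad\operatorname{Var}\hat S_j\le C_j/I_{j-1},$$
*where $C_j$ depends only on $j$.*

Appendix A contains the construction and proof.

### C. Vector Aggregation Error

The polynomial
$$p(x)=1-\epsilon_r\,T_r\big((1-x)/\delta\big)\tag{4}$$
has degree $r$, vanishes at zero, and lies within $\epsilon_r$ of one on $[1-\delta,1+\delta]$. A linear combination of $\hat S_1,\dots,\hat S_r$ is therefore unbiased for $K^{-1}\sum_kp(g_k)b_k$, which is within $\epsilon_r$ of the true average.

Doing this for every coordinate would multiply the cost by $d$. However, an average with bounded weights lies close to the leading eigenspace of the second-moment matrix of the inputs. Ordinary REED can find that space, so the correction is needed only in a few directions.

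**Theorem 1 (Achievability).** *Assume (A1)–(A3) and fix $r\ge1$. An open-loop protocol achieves*
$$\mathcal E\le\epsilon_r+C\big[(d/n)^{1/4}+I_{r-1}^{-1/(16r)}\big],$$
*where $C$ depends only on $r$ and $\delta$.*

This is also proved in Appendix A. For a calibrated channel, where $\delta=0$, the same proof with $p(x)=x$ gives $\mathcal E\to0$ whenever $n/d\to\infty$.

## III. Converse and the Chebyshev Staircase

A *low-SNR sequence* is a sequence of systems satisfying (A1)–(A3) in which $\delta$ is fixed, $\gamma\to0$, and $K$ is at most a fixed power of $1/\gamma$. Write $\ell=\ln(1/\gamma)$.

**Proposition 2 (Indistinguishable populations).** *Fix $r\ge1$ and $\eta\in(0,1)$. Consider a low-SNR sequence with*
$$I_r\,\ell^{10r+8}\to0.\tag{5}$$
*There are two laws $\mathbb P_+$ and $\mathbb P_-$, each making the pairs $(u_k,g_k)\in\{\pm1\}\times[1-\delta,1+\delta]$ i.i.d., with these properties.*

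1. *Under $\mathbb P_\pm$, the average $\bar u$ tends to $\pm(1-\eta)^2\epsilon_r$ in probability.*
2. *The total variation distance between the two laws of the seed and channel outputs tends to zero, uniformly over protocols.*

Appendix B proves this proposition and the results below.

**Theorem 2 (Chebyshev staircase).** *Fix $r\ge1$. Along a low-SNR sequence satisfying (5), $\liminf\mathcal E\ge\epsilon_r$. If also $n/d\to\infty$ and $I_{r-1}\to\infty$, then*
$$\mathcal E\to\frac1{T_r(1/\delta)},$$
*and an open-loop protocol attains the limit.*

Take $R=1$, $n=\gamma^{-\alpha}$ and $d=o(n)$. Under the peak constraint, $I_r$ crosses one at $\alpha=2-1/r$. Under the energy constraint, it crosses one at $\alpha=2r/(2r+1)$. Table I lists the first levels when the largest and smallest possible gains differ by a factor of two.

**Table I.** Limiting error for one antenna and $\delta=1/3$.

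| $r$ | Range of $\alpha$, $P=1$ | Range of $\alpha$, $P=n$ | $\lim\mathcal E$ |
|---|---|---|---|
| 1 | $(0,1)$ | $(0,2/3)$ | $1/3$ |
| 2 | $(1,3/2)$ | $(2/3,4/5)$ | $1/17$ |
| 3 | $(3/2,5/3)$ | $(4/5,6/7)$ | $1/99$ |
| 4 | $(5/3,7/4)$ | $(6/7,8/9)$ | $1/577$ |

On the first level, scalar REED with nominal powers is asymptotically minimax. Pilots, coding and feedback cannot lower its limiting error.

**Corollary 1 (When the error can vanish).** *Consider a low-SNR sequence with $n/d\to\infty$ and $n\ge\gamma^{-c}$ for some fixed $c>0$. Then $\mathcal E\to0$ if and only if $s=\gamma^{o(1)}$.*

A single client becomes detectable when $s$ is of order one. Any polynomial saving over that requirement, at vanishing error, is therefore owed to calibration.

*Remark 1 (Dependence between gains and data).* If the gains have mean one and are independent of each other and of the inputs, the mismatch contributes only $O(K^{-1/2})$ to the error of REED. The floor comes from dependence between a client's gain and its input. The two laws in Proposition 2 have the same gain distribution, so knowing that distribution does not help.

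## IV. Federated Learning Without Calibration

Let $F=K^{-1}\sum_kf_k$, where each $f_k:\mathbb R^d\to\mathbb R$ is $L$-smooth, $\|\nabla f_k\|\le G$, and $F(0)-\inf F\le\Delta$. The constants $L,G,\Delta$ are fixed, with $\Delta\ge G^2/(2L)$.

Client $k$ knows $f_k$ and has unlimited local computation. The budget $n$ covers all uplink transmissions during training. Let $\mathcal S$ be the minimax value of $\mathbb E\|\nabla F(\hat w)\|^2$, where the server outputs $\hat w$ and the worst case is over losses and gains.

**Theorem 3 (Stationarity floor).** *Fix $r\ge1$. Along a low-SNR sequence satisfying (5),*
$$\liminf\mathcal S\ge\frac{G^2\epsilon_r^2}{1+\epsilon_r^2}.$$
*Along a low-SNR sequence with $n/d\to\infty$ and $I_{r-1}\to\infty$,*
$$\limsup\mathcal S\le G^2\epsilon_r^2 .$$

The lower bound covers local steps, control variates and error feedback. In this regime, no change to the learning algorithm can replace the calibration assumed in the convergence theorem of [1].

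## V. Conclusion

Under independent Rayleigh fading at low SNR, a fixed worst-case uncertainty in the average powers produces a staircase of error floors. We determined every level exactly and every threshold up to logarithmic factors. Feedback changes neither the levels nor the threshold exponents.

The converse is asymptotic, with $r$ and $\delta$ fixed. The error inside the logarithmic windows around the thresholds is not determined here. Fading that is correlated across resource elements also remains open.

## Appendix A: Proofs for the Open-Loop Scheme

We use one scaling fact. Let $1\le\lambda\le n$, and replace $n$ by $n'=\lfloor n/\lambda\rfloor$ and $P$ by $\min\{P,n'\}$. By (1), $s$ decreases by a factor of at most $(2\lambda)^2$ and $q$ by at most $(2\lambda)^3$. Hence
$$I'_{r-1}\ge(2\lambda)^{-2r}I_{r-1}.\tag{6}$$

### A. Proof of Proposition 1

For $j=1$, average $\lfloor n/2\rfloor$ copies of $D/K$ with $E=1$.

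Let $j\ge2$. Replace $P$ by $\lfloor\min\{P,1/\gamma,n/(4j)\}\rfloor$. Then reduce $n$ by at most half so that $n/(4jP)$ is a power of two. These changes alter $s$ and $q$ only by factors depending on $j$. This includes the case in which the minimum is $1/\gamma$, since then $n\ge1/\gamma$ and $s$ stays of order one.

Set
$$m=1/(P\gamma)\ge1,\qquad\beta=\min\{m,1/s\}\ge1.$$
Let $B$ be the largest power of two not exceeding $\min\{n/(4jP),\,m/\beta\}$. Divide the elements into $P$ equal frames, with $B$ buckets per frame. Independently of the other clients, each client joins at most one bucket, choosing each with probability $\beta/K$. This is possible because $PB\beta\le1/\gamma\le K$. Let $V_i=\sum_{k\in i}g_k\zeta_k$ be the sum in bucket $i$.

A client transmits only in its own frame, at level $E=P$, so (A2) holds. Let $H$ be a Hadamard matrix of order $B$. For each row $t$, a client in bucket $i$ of the frame applies REED to $H_{ti}\operatorname{Re}\zeta_k$ and to $H_{ti}\operatorname{Im}\zeta_k$. Repeat each row $n/(4jPB)$ times, average, and multiply by $H^{\mathsf T}/B$.

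This gives $\hat V=V+W$, with $W$ conditionally centered. If the frame has $N$ clients, (2) and the orthogonality of $H$ give, for all complex $c_i$,
$$\mathbb E\Big|\sum_ic_iW_i\Big|^2\le\sigma^2\sum_i|c_i|^2,\qquad\sigma^2=\frac{16j(1+2N/m)^2}{s}.\tag{7}$$
The frame has room for $j$ conditionally independent measurements $\hat V^{(1)},\dots,\hat V^{(j)}$, all with the same buckets and roots. Summing over all frames, define
$$\hat S_j=\frac1{PB\beta}\operatorname{Re}\sum_i\prod_{l=1}^j\hat V_i^{(l)}.$$
It is unbiased by (3).

The variance of the sum has three parts.

- **Choice of clients.** This contributes $O(PB\beta)$.
- **Choice of roots.** Given the buckets, the $V_i$ are independent. Each $V_i$ is a sum of independent centered terms bounded by $2$, with total variance at most $4\beta$. Rosenthal's inequality gives $\mathbb E|V_i|^{2j}=O(\beta^j)$, so this part is $O(PB\beta^j)$.
- **Channel.** Expand the product over subsets of the $j$ noise vectors. Different subsets give orthogonal terms, so (7) bounds this part by $\sum_i\mathbb E(|V_i|^2+\sigma^2)^j$. The count $N$ is binomial with mean at most $m$, so $N/m$ has bounded moments. This part is therefore $O(PBs^{-j})$.

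Thus $\operatorname{Var}\hat S_j=O\big(s^{-j}/(PB\beta^2)\big)$. If $\beta=1/s$, then $PB$ is at least a constant times $\min\{n,s/\gamma\}\ge q$. Otherwise $s<1$ and
$$PB\beta^2\ge Pm^2=nR/s\ge q/s^2.$$
In both cases the variance is $O(s^{2-j}/q)=O(1/I_{j-1})$. ∎

### B. Proof of Theorem 1

Put
$$a=\frac1K\sum_kp(g_k)u_k,\qquad\Sigma=\frac1K\sum_kg_ku_ku_k^{\mathsf T}.$$
By (4), $\|a-\bar u\|\le\epsilon_r$. For a small constant $c>0$, let
$$J=\big\lfloor\min\{n/(4d),\,(cI_{r-1})^{1/(4r)}\}\big\rfloor .$$
If $J=0$, the zero estimate suffices. Otherwise we estimate $a$ with mean-square error $O(J^{-1/2})$, which proves the theorem.

Define $\chi(u,\omega)=\|u\|\operatorname{sgn}\langle u,\omega\rangle$ and $c_0=\sqrt{\pi/2}$. For a standard Gaussian vector $\omega$, we have $\mathbb E[c_0\chi(u,\omega)\omega]=u$. All Gaussian vectors below are independent and come from the common seed.

*Step 1: find a subspace.* Draw $\omega,\omega'_1,\dots,\omega'_d$. For each $l\le d$, use one REED pair with $E=1$ and inputs $\chi(u_k,\omega)\chi(u_k,\omega'_l)$, obtaining $D_l$. Set
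$$y=\frac{c_0^2}{Kd}\sum_lD_l\,\omega'_l .$$
Given $\omega$, the summands are independent. By (2),
$$\mathbb E[y\omega^{\mathsf T}]=\Sigma,\qquad\mathbb E[\|y\|^2\mid\omega]\le C.$$
Produce $J$ independent copies $(y_i,\omega_i)$, using at most $n/2$ elements. Let $\Pi$ be the orthogonal projection onto the span of the $y_i$.

Let $x=(\Sigma+\lambda I)^{-1}a$ with $\lambda=J^{-1/2}$. The Cauchy–Schwarz inequality gives
$$x^{\mathsf T}\Sigma x+\lambda\|x\|^2=\langle a,x\rangle\le C(x^{\mathsf T}\Sigma x)^{1/2},$$
so $\|x\|^2\le C/\lambda$. The vector $J^{-1}\sum_i\langle\omega_i,x\rangle y_i$ lies in the span. Its mean is $\Sigma x=a-\lambda x$, and its total variance is at most $C\|x\|^2/J$. Hence
$$\mathbb E\|a-\Pi a\|^2\le(\lambda^2+C/J)\|x\|^2\le CJ^{-1/2}.$$

*Step 2: estimate within the subspace.* Draw $J^2$ new vectors $\omega$. For each, apply Proposition 1 with $j=1,\dots,r$ to the inputs $\chi(u_k,\omega)$, using $\lfloor n/(2rJ^2)\rfloor$ elements per run. For small enough $c$, each run has at least $4r$ elements, and (6) shows that its variance is bounded.

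Combine the runs with the coefficients of $p$. This gives a scalar $\hat t$ with conditional mean $K^{-1}\sum_kp(g_k)\chi(u_k,\omega)$ and bounded conditional second moment. Given $\Pi$, the vector $c_0\hat t\,\Pi\omega$ has mean $\Pi a$ and second moment at most $CJ$. The average of the $J^2$ copies therefore estimates $\Pi a$ with mean-square error at most $C/J$. ∎

## Appendix B: Converse and Learning Proofs

Constants may depend on $r$, $\delta$ and $\eta$, but not on the protocol. A quantity is *negligible* if it is $O(\gamma^c)$ for every fixed $c$. A sum of polynomially many uniformly negligible terms is negligible.

### A. Two Lemmas

The first lemma replaces fading by additive Gaussian noise.

**Lemma 1 (Simulation).** *Fix $c\in(0,1)$ and put $\sigma=\ell^{-4}$. There is a Markov kernel that maps $\mathcal N(\lambda,\sigma^2)$ to within negligible total variation distance of $\mathcal{CN}(0,\lambda)$, uniformly for $\lambda\in[c,2]$.*

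*Proof.* The phase is uniform, so it suffices to generate the energy, whose density is $f_\lambda(y)=\lambda^{-1}e^{-y/\lambda}$. Let $N,N'$ be independent standard normal variables. For $x\in[c/2,3]$ and $0\le y\le\ell^2$, set
$$k(x,y)=\mathbb E\big[\operatorname{Re}f_{x+i\sigma N'}(y)\,\mathbf 1\{|N'|\le\ell\}\big].$$
In this range $f_z(y)$ has modulus at most $2/c$ and argument $O(1/\ell)$. So $k\ge0$ for small $\gamma$. Since $\int_0^{\ell^2}f_z=1-e^{-\ell^2/z}$, the mass of $k(x,\cdot)$ differs negligibly from one. Normalize it, and define the kernel arbitrarily for other $x$.

The map $z\mapsto f_z(y)$ is holomorphic for $\operatorname{Re}z>0$, and $N+iN'$ is rotation invariant. The mean value property gives
$$\mathbb E\big[f_{\lambda+\sigma(N+iN')}(y)\,\mathbf 1\{|N+iN'|\le\ell\}\big]=(1-e^{-\ell^2/2})f_\lambda(y).$$
The event $|N+iN'|>\ell$ and the tail $y>\ell^2$ contribute negligibly in $L^1$. ∎

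The second lemma controls the interaction of two clients. Let $\mu$ have finite support in $\mathbb R^2$, not contained in a line. Let $\phi$ be orthogonal in $L^2(\mu)$ to all polynomials of degree at most $r$. Give $(x,y)$ the law proportional to
$$\mu(x)\mu(y)\exp\big(h^{\mathsf T}x+h'^{\mathsf T}y-\tfrac12x^{\mathsf T}Dx-\tfrac12y^{\mathsf T}D'y-x^{\mathsf T}Wy\big).$$
Fix $\nu\in\{0,1\}$. Let $\pi$ be the least-squares fit to $\phi(x)$, conditionally on $y$, by polynomials in $x$ of degree at most $\nu$. Put $\psi=\phi(x)-\pi$, and define $\psi'$ by exchanging the roles of $x$ and $y$.

**Lemma 2 (Two-client interaction).** *There are $\rho_0,C>0$, depending only on $r$, the support, $\min\mu$ and $\max|\phi|$, with this property. If $\rho\le\rho_0$, $\|h\|,\|h'\|\le\rho$ and $\|D\|,\|D'\|,\|W\|\le\rho^2$, then*
$$|\pi|\le C\rho^{r+1-\nu},\qquad|\mathbb E\psi\psi'|\le C\rho^{2(r-\nu)}\|W\|^{\nu+1}.$$

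*Proof.* Write
$$(h,D,h',D',W)=(\lambda\hat h,\ \lambda^2\hat D,\ \lambda'\hat h',\ \lambda'^2\hat D',\ \lambda\lambda'\zeta\hat W),$$
where the hatted quantities have norm at most one. Allow complex values with $|\lambda|,|\lambda'|\le\rho_0$ and $|\zeta|\le1$. For small $\rho_0$, the normalizing constants and the Gram matrices of the normal equations are uniformly invertible. The same formulas therefore define $\pi$ and $M=\mathbb E\psi\psi'$ as bounded holomorphic functions near this polydisc.

For any $G$ holomorphic near zero, Taylor expansion and the orthogonality of $\phi$ give
$$\sum_x\mu(x)\phi(x)G(\lambda x)=O(\lambda^{r+1}),\qquad\sum_x\mu(x)\phi(x)\,x\,G(\lambda x)=O(\lambda^r).\tag{8}$$
The exponential weight depends on $(\lambda,x)$ only through $\lambda x$. The normal equations thus give $\pi=O(\lambda^{r+1-\nu})$.

The conditional law of $y$ depends on $(\zeta,\lambda,x)$ only through $\zeta\lambda x$. For fixed $\lambda'$, we can therefore write $\psi'=G_y(\zeta\lambda x)$ with $G_y$ holomorphic near zero. Since $\mathbb E[\psi\mid y]=0$,
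$$\mathbb E[\psi\psi'\mid y]=\mathbb E\big[(\phi(x)-\pi)\,\big(G_y(\zeta\lambda x)-G_y(0)\big)\mid y\big].$$
The part containing $\phi$ is $O(\lambda^{r+1})$ by (8). The part containing $\pi$ is $O(\lambda^r)O(\lambda)$. So $\lambda^{r+1}$ divides $M$, and by symmetry so does $\lambda'^{r+1}$.

Also, $\psi$ is conditionally orthogonal to polynomials in $x$ of degree at most $\nu$. Expanding $G_y$ shows that $\zeta^{\nu+1}$ divides $M$.

The maximum principle now gives
$$|\pi|\le C|\lambda|^{r+1-\nu},\qquad|M|\le C|\lambda\lambda'|^{r+1}|\zeta|^{\nu+1}.$$
Take $\lambda=\lambda'=\rho$ and $\zeta=\|W\|/\rho^2$. ∎

### B. Proof of Proposition 2

Set
$$\kappa=s\ell^8,\qquad\rho=\ell\sqrt\kappa,\qquad\tau=\delta/\ell .$$
Since $I_r\ge s^r$, condition (5) implies $\rho\to0$. In particular, eventually $s=nRP\gamma^2$ and $nR\le\gamma^{-2}$. Eventually we also have $\kappa\le\ell^{-2}$ and $P\gamma\le\sqrt s\le\ell^{-2}$.

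*Step 1: construct the priors.* Let $\xi_i=1-\delta\cos(i\pi/r)$ for $0\le i\le r$. Let $c_i$ be the Lagrange weights for which
$$\sum_ic_if(\xi_i)=f(0)\quad\text{whenever }\deg f\le r.\tag{9}$$
The sign of $c_i$ is $(-1)^i$. Taking $f(x)=T_r((1-x)/\delta)$ gives $\sum_i|c_i|=1/\epsilon_r$. For $|\theta|\le1-\eta$, define
$$\mu_\theta(g=\xi_i,\,u)=\tfrac12\epsilon_r\big(|c_i|+\theta uc_i\big),\qquad u=\pm1.$$
Then $\mathbb Eu=\theta\epsilon_r$, and the law of $g$ does not depend on $\theta$.

Encode a client by $v=(g,0)$ if $u=1$ and by $v=(0,g)$ if $u=-1$. By (9), the moments of $v$ up to degree $r$ do not depend on $\theta$. So the score $\phi=\partial_\theta\ln\mu_\theta$ is orthogonal to polynomials of degree at most $r$. It satisfies $|\phi|\le1/\eta$, and Lemma 2 applies uniformly in $\theta$.

Independently, each client is *ordinary* with probability $1-\eta$ and then has law $\mu_\theta$. Otherwise it is a *cover* client, with a fair sign and an independent gain $\mathcal N(1,\tau^2)$. The cover clients will limit how precisely any one linear combination of the ordinary clients can be measured.

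Let $\mathbb P_\pm$ be these priors at $\theta=\pm(1-\eta)$, conditioned on all gains lying in $[1-\delta,1+\delta]$. The excluded event is negligible, so we omit the conditioning below. The law of large numbers gives the first claim.

*Step 2: pass to a Gaussian experiment.* All bounds will be uniform in the seed, so fix it. The outputs before element $t$ determine a vector $e_t\in[0,P]^{2K}$, indexed by $j=(k,\pm)$. It lists the energy that each client would send for each input. With the client vectors stacked into $v$,
$$\Lambda_t=1+\gamma\langle e_t,v\rangle .$$
Put $B_t=1+\gamma\|e_t\|_1$.

In the Gaussian experiment, element $t$ reveals $R$ independent samples of $\mathcal N(\Lambda_t/B_t,\sigma^2)$, where $\sigma=\ell^{-4}$. Each sample is passed through the kernel of Lemma 1, with $c=\eta(1-\delta)/13$, and multiplied by $\sqrt{B_t}$. The protocol runs on these simulated outputs. Let $Y$ contain all samples and simulated outputs. This experiment is defined for every real vector $v$.

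As a function of $v$, its likelihood is proportional to $\exp(-\frac12\|w-Av\|^2)$. Here $w$ and $A$ are functions of $Y$, and
$$A_{tj}=\frac{\gamma\sqrt R}{\sigma B_t}\,e_{tj},\qquad w=Av+Z.$$
Given $v$ and the past, row $t$ of $A$ is fixed and $Z_t$ is standard normal. Let $A_j$ denote column $j$. From (A2) and $\gamma\|e_t\|_1\le B_t$,
$$\|A_j\|^2\le\kappa,\qquad\|A\|_F^2\le\kappa/\gamma,\qquad\sum_t\Big(\sum_jA_{tj}\Big)^2\le nR\ell^8.\tag{10}$$

*Step 3: the protocol cannot avoid the cover clients.* Let $\mathcal C$ be the set of columns $(k,u_k)$ of the cover clients. Suppose that $W_j$ are $Y$-measurable positive semidefinite matrices of a common order at most $n$, with $\|W_j\|\le\ell^{-2}$. We claim that, except with negligible probability,
$$\frac\eta{12}\sum_jW_j\preceq I+\sum_{j\in\mathcal C}W_j.\tag{11}$$

Let $\mathcal G$ be the event that all gains are in range and $|A_j^{\mathsf T}Z|\le\rho$ for all $j$. Since the rows of $A$ are predictable, (10) gives $\mathbb E\exp(\lambda A_j^{\mathsf T}Z)\le e^{\lambda^2\kappa/2}$. So $\mathcal G^c$ is negligible.

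Call a client's type, sign and gain its *state*, and let $A_{[k]}$ be its two columns. Condition on $Y$ and the other states. The law of client $k$ is then its prior, reweighted at the candidate value $x$ by
$$\exp\big(\langle A_{[k]}^{\mathsf T}Z,\,x-v_k\rangle-\tfrac12\|A_{[k]}(x-v_k)\|^2\big).$$
On $\mathcal G$, this weight is $1+o(1)$ for $\|x\|\le2$, and its prior mean is at most $1+o(1)$. So on $\mathcal G$, each of the two columns belongs to $\mathcal C$ with conditional probability at least $\eta/3$.

Let $\mathcal F_k$ be generated by $Y$ and the first $k$ states. The tower property gives
$$\mathbb P\big((k,\pm)\in\mathcal C\mid\mathcal F_{k-1}\big)\ge\tfrac\eta3\,\mathbb P(\mathcal G\mid\mathcal F_{k-1}).$$
By Doob's maximal inequality, the right side is at least $\eta/6$ for all $k$, except with negligible probability.

Put $X_k=\ell^2W_{(k,u_k)}$ for cover clients and $X_k=0$ otherwise. Since $0\preceq X_k\preceq I$,
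$$\ln\mathbb E[e^{-X_k}\mid\mathcal F_{k-1}]\preceq-\tfrac12\mathbb E[X_k\mid\mathcal F_{k-1}].$$
We use the following consequence of Lieb's theorem [15]. For a fixed symmetric $H$ and a bounded random symmetric $X$,
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\ln\mathbb Ee^X}.$$
Applying it successively gives
$$\mathbb E\operatorname{tr}\exp\sum_k\big(\tfrac12\mathbb E[X_k\mid\mathcal F_{k-1}]-X_k\big)\le n.$$
The largest eigenvalue of the sum therefore exceeds $\ell^2$ with probability at most $ne^{-\ell^2}$. This proves (11).

We apply (11) twice. First take the scalars $W_j=\gamma e_{tj}$, for each $t$. Except with negligible probability, this gives $c\le\Lambda_t/B_t\le2$ for all $t$. Lemma 1 and a step-by-step coupling then show that the simulated and true outputs have negligible total variation distance. It thus suffices to compare the laws of $Y$.

Next take $W_j=A_jA_j^{\mathsf T}$. Except with negligible probability,
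$$\frac\eta{12}AA^{\mathsf T}\preceq I+A_{\mathcal C}A_{\mathcal C}^{\mathsf T}.\tag{12}$$

*Step 4: compute the likelihood of the ordinary clients.* We use two enlargements of $Y$. Let $\mathcal O_1=(Y,\mathcal C)$, and let $\mathcal O_0$ also contain the cover gains. From now on, $k$ and $l$ range over ordinary clients, $v$ stacks their vectors, and $A_o$ contains their columns.

For $\nu=1$, integrate out the Gaussian cover gains. For either $\nu$, the likelihood of $v$ given $\mathcal O_\nu$ is proportional to $\exp(b^{\mathsf T}v-\frac12v^{\mathsf T}Qv)$, where $b$ is $\mathcal O_\nu$-measurable and
$$Q=A_o^{\mathsf T}\big(I+\nu\tau^2A_{\mathcal C}A_{\mathcal C}^{\mathsf T}\big)^{-1}A_o .$$
By (10), all entries of $Q$ have magnitude at most $\kappa$. Its trace is at most $\kappa/\gamma$, and its rank is at most $n$. Write $Q_{kl}$ for its $2\times2$ blocks, and set
$$\Xi_\nu=\mathbb E\Big[\operatorname{tr}Q+\sum_{k\ne l}\|Q_{kl}\|^{\nu+1}\Big].$$

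For $\nu=0$, the entries of $Q$ are nonnegative, and the last bound in (10) controls their sum. For $\nu=1$, (12) gives $\|Q\|\le12/(\eta\tau^2)$. We combine this with $\operatorname{tr}Q\le\min\{n\|Q\|,\kappa/\gamma\}$ and $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q$. Up to negligible terms,
$$\Xi_0\le2nR\ell^8,\qquad\Xi_1\le C\ell^{10}\min\{n,s/\gamma\}.\tag{13}$$

Let $U=b-Qv$. Given $\mathcal C$ and $v$, the variable $\exp(\lambda U_j-\lambda^2Q_{jj}/2)$ is the likelihood ratio for shifting coordinate $j$ of $v$ by $\lambda$. It therefore has mean one for every real $\lambda$. Since $Q_{jj}\le\kappa$, a Chernoff bound and two differentiations at zero give
$$\mathbb P(|U_j|>\rho)\le2e^{-\ell^2/2},\qquad\mathbb EU_j^2=\mathbb EQ_{jj}.\tag{14}$$

*Step 5: bound the Fisher information.* Put $\phi_k=\phi(v_k)$. The Fisher information of $Y$ about $\theta$ is
$$J(\theta)=\mathbb E\Big(\mathbb E\Big[\sum_k\phi_k\,\Big|\,Y\Big]\Big)^2 .$$
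Condition on $\mathcal O_\nu$ and all ordinary clients other than $k$. Let $\pi_k$ be the conditional least-squares fit to $\phi_k$ by polynomials in $v_k$ of degree at most $\nu$, and put $\psi_k=\phi_k-\pi_k$.

The residual $\psi_k$ is conditionally centered. Hence $\mathbb E[\psi_k\mid\mathcal O_\nu]=0$, and $\mathbb E[\psi_k\phi_l\mid\mathcal C]=0$ for $l\ne k$. Also $\mathbb E[\phi_k\phi_l\mid\mathcal C]=0$ by independence. Jensen's inequality now gives
$$J(\theta)\le\mathbb E\Big(\sum_k(\phi_k-\psi_k)\Big)^2=\mathbb E\sum_k\pi_k^2+\mathbb E\sum_{k\ne l}\psi_k\psi_l.\tag{15}$$

Consider the first sum. The conditional law of $v_k$ has linear coefficient $h_k=U_k+Q_{kk}v_k$ and quadratic coefficient $Q_{kk}$, where $U_k$ is the block of $U$ for client $k$. Both coefficients are determined by the conditioning. Put $\rho_k^2=\|h_k\|^2+\|Q_{kk}\|$. By (14), $\rho_k\le2\rho$ except with negligible probability, and
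$$\mathbb E\sum_k\rho_k^2\le C\,\mathbb E\operatorname{tr}Q .$$
When $\rho_k\le2\rho$, Lemma 2 with $W=0$ gives $\pi_k^2\le C\rho^{2(r-\nu)}\rho_k^2$.

For the second sum, condition on $\mathcal O_\nu$ and all ordinary clients other than $k$ and $l$. The pair has the law in Lemma 2, with $W=Q_{kl}$, $D=Q_{kk}$ and
$$h=U_k+Q_{kk}v_k+Q_{kl}v_l,$$
and symmetrically for $D'$ and $h'$. These are determined by the conditioning. By (14), the hypotheses of the lemma hold with $2\rho$, except with negligible probability. When they hold, the conditional mean of $\psi_k\psi_l$ is at most $C\rho^{2(r-\nu)}\|Q_{kl}\|^{\nu+1}$.

Each exceptional event is measurable with respect to the corresponding conditioning. The conditional second moments of $\pi_k$ and $\psi_k$ never exceed $\eta^{-2}$. So these events contribute negligibly to (15), and
$$J(\theta)\le C\rho^{2(r-\nu)}\,\Xi_\nu+o(1),\qquad\nu=0,1.$$
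Substitute (13) and $\rho^2=s\ell^{10}$, and take the smaller bound. Uniformly for $|\theta|\le1-\eta$,
$$J(\theta)\le C\ell^{10r+8}s^{r-1}\min\{n,\,s/\gamma,\,nRs\}+o(1).$$
This tends to zero by (5).

For any event $\mathcal B$ determined by $Y$,
$$|\partial_\theta\mathbb P_\theta(\mathcal B)|=\Big|\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_k\phi_k\Big]\Big|\le\sqrt{J(\theta)}.$$
Integrating over $\theta$ proves the second claim. ∎

### C. Proofs of Theorem 2 and Corollary 1

Place the inputs of Proposition 2 on the first coordinate axis. We may take the estimate to be a scalar in $[-1,1]$. Put $\epsilon=(1-\eta)^2\epsilon_r$. By Proposition 2, the average of the two mean-square errors is
$$\tfrac12\mathbb E_+\big[(\hat u-\epsilon)^2+(\hat u+\epsilon)^2\big]+o(1)\ge\epsilon^2-o(1).$$
Let $\eta\to0$. Theorem 1 supplies the matching upper bound.

For the corollary, (1) gives, for $r\ge1$,
$$s^r\min\{n,1/\gamma\}\le I_r\le s^r/\gamma .$$
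If $s=\gamma^{o(1)}$, then $I_r\to\infty$ for every $r$. Theorem 1 gives $\limsup\mathcal E\le\epsilon_r$ for every $r$, so $\mathcal E\to0$. Otherwise $s\le\gamma^{c'}$ along a subsequence, for some $c'>0$. Any $r>1/c'$ satisfies (5) there, and Theorem 2 keeps the error away from zero. ∎

### D. Proof of Theorem 3

*Lower bound.* Give a client with sign $u$ a loss $f_u$ that depends only on the first coordinate $w$, has minimum zero, and has derivative
$$f_u'(w)=\max\{-G,\ \min\{G,\ Lw-uG\}\}.$$
These losses are admissible because $f_u(0)=G^2/(2L)$. With $m(w)=\frac12\big(f_+'(w)+f_-'(w)\big)$,
$$F'(w)=m(w)-\bar u\,\big(G-|m(w)|\big).$$
A learning algorithm on this family is a protocol with binary inputs. By Proposition 2, the average of its two risks is at least
$$\min_{0\le m\le G}\big\{m^2+\epsilon^2(G-m)^2\big\}-o(1)=\frac{G^2\epsilon^2}{1+\epsilon^2}-o(1),$$
where $\epsilon=(1-\eta)^2\epsilon_r$. Let $\eta\to0$.

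*Upper bound.* Fix $T$ and divide the budget equally among $T$ rounds. In round $t$, apply Theorem 1 to the inputs $\nabla f_k(w^t)/G$ and rescale to obtain $\hat g^t$. Starting from $w^0=0$, set $w^{t+1}=w^t-\hat g^t/L$. Smoothness gives
$$F(w^{t+1})\le F(w^t)-\frac1{2L}\|\nabla F(w^t)\|^2+\frac1{2L}\|\hat g^t-\nabla F(w^t)\|^2 .$$
Sum over the rounds and use (6). A uniformly chosen iterate satisfies
$$\mathbb E\|\nabla F(\hat w)\|^2\le2L\Delta/T+G^2\epsilon_r^2+o(1).$$
Take the limit along the sequence, and then let $T\to\infty$. ∎
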